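\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Near Ties and the Limits of Testing Comonotonicity\\
in Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{DK} extrapolate regression discontinuity effects under comonotonicity
and leave open how powerful a test of that assumption can be. We study the
smallest detectable $L^2$ violation along a known flat frontier, with $k$
covariates, bounded outcomes, and regression functions and a design density of
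known H\"older smoothness $s\ge2$. The answer depends on a margin exponent
$\beta\in[0,1]$ that limits near ties in conditional mean outcomes. If $k=2$ or
$\beta\le1/s$, no test improves on the estimation rate $n^{-s/(2s+k)}$ by more
than logarithmic factors. If $k\ge3$ and $\beta>1/s$, a single test, valid under
the entire null, gains a power of $n$. Its rate is optimal up to logarithms when
$\beta=1$ or $k\ge s+1$. One regime of this rate is governed by the isoperimetric
exponent of the frontier.
\end{abstract}

A sharp regression discontinuity design (RDD) reveals both conditional mean
potential outcomes on the frontier that separates treated from untreated
individuals. \citet{DK}, henceforth DK, show that this information can be carried
away from the frontier if the two conditional means are comonotonic, that is, if
they rank covariate values in the same order. One attraction of the assumption is
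that it can be checked on the frontier. DK note in a footnote to their Theorem 2
that the intersection bounds of \citet{CLR} can be used for this. They conjecture
that a purpose-built test would have more power, and they list testing as an open
problem at the end of their Section 4.

There is a natural benchmark. With $k$ covariates and smoothness $s$, the two
conditional means can be estimated uniformly at rate $n^{-s/(2s+k)}$, up to a
logarithm. Rejecting when no comonotonic pair fits inside a confidence band
detects violations of this size. A simple hypothesis about the frontier, such as
a zero treatment effect, can be tested at the faster rate $n^{-2s/(4s+k+1)}$,
because a quadratic statistic pools evidence along the frontier. We ask how much
of this gain is available for comonotonicity.

The obstacle is the unknown function that links one conditional mean to the
other. Comonotonicity does not make this link smooth, even when both conditional
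means are smooth, and its argument is itself estimated. We show that the cost of
this obstacle depends on near ties. Suppose the share of the frontier on which
the sum of the two means lies in any given interval of length $t$ is
$O(t^\beta)$. For a flat frontier, $s\ge2$ and $k\ge s+1$, the smallest
detectable $L^2$ violation is $n^{-\gamma}$, up to logarithms, where
\[
\gamma=\min\left\{\frac{2s}{4s+k+1},\
\frac{1}{2s+k}\Big(s+\frac{(s\beta-1)_+}{2}\cdot\frac{k-1}{k-2}\Big)\right\}.
\]
Limits on ties therefore leave the exponent unchanged until $\beta$ exceeds
$1/s$. Even $\beta=1$, which means a bounded density, does not deliver the full
gain when there are many covariates. For $s=2$ this happens from six covariates
on. The full gain returns for all $k\ge3$ if the sum has a gradient along the
frontier that is bounded away from zero. With two covariates, as in DK's
application, no polynomial gain is possible in any of these cases.

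A single test attains all of our upper bounds. It does not use $\beta$, and its
size is controlled with no assumption on ties, gradients or the smoothness of the
link. It searches over an exponentially large set, so it shows what is attainable
and is not a proposal for practice.

\subsection*{Related Literature}

Whether two regression functions are monotone transformations of each other is
studied by \citet{HZ}, who use a rank correlation, and in the state-trace
analysis of \citet{Bamber}. For multivariate RDD, \citet{Sam} tests for a
discontinuity anywhere on the frontier. \citet{CG} derive minimax rates for
estimating integrals over submanifolds. These papers do not give separation rates
for comonotonicity.

The rate for a simple hypothesis is the frontier version of the classical rate
in \citet{IS} and \citet{GL}, and we use the classical argument for that lower
bound. \citet{JN} show that testing positivity or monotonicity of a function of
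one variable in an integral norm is nearly as hard as estimating it. Our bound
for $k=2$ adapts their result, and the device of priors with matching moments
comes from \citet{LNS}. Our main contribution is the regime that depends on
$\beta$, with its threshold and its isoperimetric exponent.

\citet{MRS} and \citet{Wu} study regression on an estimated regressor, and the
latter correct the first-stage error with an estimated slope, as we do. Like DK,
both assume a twice differentiable link. We derive the regularity we need from
the margin condition. That argument uses piecewise polynomial approximation in
the manner of the quantitative Sard theorem of \citet{Yomdin}, and the averaging
over segments familiar from proofs of Poincar\'e inequalities.

\section{An Informal Example}

We start with a heuristic account of the hardest alternatives. Let $u$ be the sum
of the two conditional means on the frontier, and let $\tau$ be their difference,
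the conditional average treatment effect. Under comonotonicity $\tau$ is a
function of $u$. Picture $u$ as the height of a landscape over a frontier of
dimension $d=k-1\ge2$. Features of width $h=n^{-1/(2s+k)}$ and height $h^s$ are
at the limit of what the data can resolve.

Suppose the landscape contains terraces, each of width about $h$, across which it
rises by about $h^s$. Let the treatment effect be zero at the heights in the lower
half of each terrace, and of order $h^s$ at those in the upper half. Now place
many small hills on the lower halves, keeping $\tau=0$ on them. If no summit
reaches the heights of the upper half, comonotonicity holds. If a summit does
reach them, it fails, because the summit shares its value of $u$ with points that
have a different treatment effect. The restriction on each summit is one-sided,
and for such restrictions pooling across hills gains only logarithms. A violation
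of about $h^sV^{1/2}$ can thus be hidden, where $V$ is the volume of the terraces.

It remains to see how large $V$ can be. The link oscillates rapidly at the
heights of a terrace. For $\tau$ to be smooth, the terrace must therefore run
along an entire contour of $u$. The margin condition limits its volume to
$h^{s\beta}$, and so limits the area of the contour to $h^{s\beta-1}$. If
$\beta\le1/s$ this is no restriction. Otherwise the contour is small, and by the
isoperimetric inequality it encloses a volume of at most
$V=h^{(s\beta-1)d/(d-1)}$. This gives the second term in $\gamma$.

\section{Formal Results}

We observe $n$ independent copies of $(X,Y)$, where
$X=(R,Z)\in[-1,1]\times[0,1]^d$ and $k=d+1\ge2$. Individuals with $R\ge0$ are
treated, so the frontier is $\{0\}\times[0,1]^d$. Let $m=\lceil s\rceil-1$. The
class $C^s(L)$ consists of the functions whose derivatives of order $0,\dots,m$
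are bounded by $L$ and whose derivatives of order $m$ are $(s-m)$-H\"older with
constant $L$. We fix known $s\ge2$ and $L\ge2$.

\begin{assumption}[Smoothness]\label{a:smooth}
$|Y|\le1$, and $X$ has a density $f\in C^s(L)$ with $f\ge1/L$. The regression
$E[Y|X=x]$ equals $g_1(x)$ for $r\ge0$ and $g_0(x)$ for $r<0$, where $g_1$ and
$g_0$ belong to $C^s(L)$ on $\{r\ge0\}$ and $\{r\le0\}$ respectively.
\end{assumption}

Let $\cP$ be the set of these distributions. The null hypothesis
$\cP_0\subset\cP$ is the implication of comonotonicity that DK propose to test:
\begin{equation}\label{eq:null}
\big(g_0(0,z)-g_0(0,z')\big)\big(g_1(0,z)-g_1(0,z')\big)\ge0
\quad\text{for all }z,z'.
\end{equation}
Following the rotation of \citet{Minty}, put $u(z)=g_1(0,z)+g_0(0,z)$ and
$\tau(z)=g_1(0,z)-g_0(0,z)$. Then \eqref{eq:null} says that
$|\tau(z)-\tau(z')|\le|u(z)-u(z')|$. Equivalently, $\tau=\phi(u)$ for a
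$1$-Lipschitz function $\phi$, which we call the link. We measure a violation by
\[
\Delta(P)=\inf\{\|\tau-\phi(u)\|:\ \phi\text{ is $1$-Lipschitz}\},
\]
where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. This
lies between $\sqrt2$ and $2$ times the $L^2$ distance, on the frontier, from
$(g_0,g_1)$ to the set of all measurable pairs that satisfy \eqref{eq:null}.

The next two conditions are imposed only on alternatives.

\begin{assumption}[Margin]\label{a:margin}
$\vol\{z:u(z)\in I\}\le M|I|^\beta$ for every interval $I$, where
$\beta\in[0,1]$ and $M\ge1$.
\end{assumption}

\begin{assumption}[No Critical Points]\label{a:grad}
$|\nabla u|\ge1/M$ on $[0,1]^d$.
\end{assumption}

Assumption \ref{a:margin} is empty when $\beta=0$, and it says that $u$ has a
bounded density when $\beta=1$. Assumption \ref{a:grad} is similar in spirit to
DK's Assumption 8, but it concerns the gradient along the whole frontier. Write
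$\mathcal A_\beta$ and $\mathcal A_\nabla$ for the corresponding subsets of
$\cP$.

Fix a level $\alpha\in(0,1/2)$. The separation rate $\rho_n(\mathcal A)$ is the
infimum of those $\rho$ for which some test rejects with probability at most
$\alpha$ on $\cP_0$, and at least $1-\alpha$ on
$\{P\in\mathcal A:\Delta(P)\ge\rho\}$. With $\bar d=\max\{d,s\}$, define
\[
\gamma_*=\min\Big\{\frac{s}{2s+2},\frac{2s}{4s+k+1}\Big\},\quad
\lambda=\Big(\beta-\frac1s\Big)_+\frac{\bar d}{\bar d-1},\quad
\gamma_\beta=\frac{s}{2s+k}\Big(1+\frac\lambda2\Big).
\]
Throughout, $c$ and $C$ are positive constants that depend at most on
$(s,k,L,\alpha,\beta,M)$ and may change from line to line.

\begin{thm}[Upper Bounds]\label{t:up}
For all large $n$ there is a test, depending only on $(n,s,k,L,\alpha)$, that
rejects with probability at most $\alpha$ under every $P\in\cP_0$. It rejects
with probability at least $1-\alpha$ if either

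a. $P\in\mathcal A_\beta$ and
$\Delta(P)\ge C\big(n^{-\gamma_*}+n^{-\gamma_\beta}(\log n)^2\big)$, or

b. $P\in\mathcal A_\nabla$ and $\Delta(P)\ge Cn^{-\gamma_*}$.
\end{thm}

\begin{thm}[Lower Bounds]\label{t:low}
Let $M$ exceed a constant that depends on $(s,k,\beta)$. The following hold for
all large $n$.

a. If $k=2$, then $\rho_n(\mathcal A_\beta)$ and $\rho_n(\mathcal A_\nabla)$ are
at least $n^{-\gamma_*}(\log n)^{-C}$.

b. If $k\ge3$, then $\rho_n(\mathcal A_\beta)$ and $\rho_n(\mathcal A_\nabla)$
are at least $cn^{-\gamma_*}$.

c. If $k\ge s+1$, or $\beta\le1/s$, or $\beta=1$, then
$\rho_n(\mathcal A_\beta)\ge n^{-\min\{\gamma_*,\gamma_\beta\}}(\log n)^{-C}$.
\end{thm}

Together the theorems determine the optimal exponent, except possibly when
$3\le k<s+1$ and $1/s<\beta<1$. In that range we do not know whether Theorem
\ref{t:up}.a is sharp if $\gamma_\beta<\gamma_*$. The range is empty for $s=2$.
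For $k\ge3$ the bounds agree up to constants on $\mathcal A_\nabla$, and on
$\mathcal A_\beta$ whenever $\gamma_\beta>\gamma_*$. Elsewhere we have not matched
the logarithms.

With a bounded density, $\gamma_1<\gamma_*$ exactly when
$k>1+(4s^2-2)/(s+1)$. Beyond this dimension, critical points cost a power of $n$
even though they cause no bunching in the distribution of $u$. The table gives
the optimal exponents for $s=2$.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $k=2$ & $k=3$ & $k=6$ & $k=10$\\ \hline
$\beta\le1/2$ (the benchmark) & $1/3$ & $2/7$ & $1/5$ & $1/7$\\
$\beta=1$ & $1/3$ & $1/3$ & $21/80$ & $41/224$\\
No critical points & $1/3$ & $1/3$ & $4/15$ & $4/19$\\ \hline
\end{tabular}
\end{center}

The lower bounds use binary outcomes and a known uniform design. The null
distributions in their proofs satisfy the same margin or gradient condition as
the alternatives. They also have $g_0=q(g_1)$ on the frontier for a continuous,
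strictly increasing $q$. Extending $q$ to a homeomorphism of $[-1,1]$ yields
continuous counterfactual means that satisfy DK's Assumption 2 everywhere. The
terraced alternatives behind the exponent $\gamma_\beta$ satisfy the local
comonotonicity of DK's Appendix B.3, so that lower bound applies even to a
researcher who takes the local condition for granted.

\section{Testing}

We split the sample into four folds of size $\lfloor n/4\rfloor$. The first fold
lists plausible links, the second selects one, and the last two measure its fit.

All steps use a kernel estimate of $w=(f\tau,fu,f)$, where $f$ is evaluated on
the frontier. Let $K$ be a Lipschitz function on $\mathbb R$ supported on $[0,1]$,
with $\int t^jK(t)dt=1\{j=0\}$ for $0\le j\le m$. Put $\sigma_j=1$ if $z_j\le1/2$
and $\sigma_j=-1$ otherwise. For a bandwidth $\eta$ let
\[
K^\pm=\eta^{-k}K(\pm R/\eta)\prod_{j=1}^dK\big(\sigma_j(Z_j-z_j)/\eta\big),
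\]
and let $\hat w(z)$ be the average over a fold of
$W(z)=\big(Y(K^+-K^-),\,Y(K^++K^-),\,K^+\big)$. On the last three folds we take
$\eta=n^{-\gamma_*/s}$, so that
\begin{equation}\label{eq:eta}
\frac1{n\eta^2}\le\eta^{2s},\qquad\frac1{n^2\eta^{k+1}}\le\eta^{4s}.
\end{equation}

\subsection{Candidate Links}

On the first fold use the bandwidth $(\log n/n)^{1/(2s+k)}$ instead. Let
$(\hat\tau,\hat u)$ be $(\hat w_1,\hat w_2)/\max\{\hat w_3,1/L\}$, truncated to
$[-2,2]$. Put $b=C_0(\log n/n)^{s/(2s+k)}$ and
\[
\mathcal E=\{\|\hat u-u\|_\infty\le b,\ \|\hat\tau-\tau\|_\infty\le b\}.
\]

A \emph{null pair} is a pair $(u,\tau)$ that arises from some $P\in\cP_0$. Its
link is determined on the range of $u$. We continue it affinely beyond each
endpoint, with slope equal to the one-sided derivative there if it exists, and
zero otherwise. Fix a sequence of null pairs that is dense among all null pairs
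in the uniform norm. The \emph{candidates} are the members of this sequence with
both components uniformly within $2b$ of $(\hat u,\hat\tau)$. If there are none,
we reject. Otherwise we pass through their links in order, and keep each one whose
uniform distance on $[-3,3]$ from all those already kept exceeds $\eta^s$. Call
the resulting set $\cK$.

\subsection{A Data-Driven Tolerance}

For $\phi\in\cK$ we linearize the residual $\tau-\phi(u)$ around $\hat u$:
\[
A_\phi=\phi(\hat u),\quad B_\phi=\frac{\phi(\hat u+b)-\phi(\hat u)}{b},\quad
e_\phi=\tau-A_\phi-B_\phi(u-\hat u).
\]
Then $fe_\phi=c_\phi\cdot w$, where $c_\phi=(1,-B_\phi,B_\phi\hat u-A_\phi)$ is
bounded and known from the first fold. We estimate $fe_\phi$ on fold $j$ by
$\hat e^{(j)}_\phi=c_\phi\cdot\hat w^{(j)}$.

The tolerance $\hat r$ is the smallest number $r\ge\eta^s$ such that, for all
$\phi,\psi\in\cK$,
\begin{align}
\Big\|\sup_{|t|\le b}|\phi(\hat u+t)-A_\phi-B_\phi t|\Big\|&\le r,
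\label{eq:tol1}\\
b\|B_\phi-B_\psi\|&\le r+\|A_\phi-A_\psi\|/(2L^2).\label{eq:tol2}
\end{align}
It records how poorly linearization could work for links that the first fold
cannot rule out. We select a link by a minimum distance rule in the style of
\citet{Yat}: $\hat\phi$ minimizes over $\cK$ the criterion
\[
\hat G(\phi)=\max_{\psi\in\cK}
\frac{|\langle A_\psi-A_\phi,\hat e^{(2)}_\phi\rangle|}{\|A_\psi-A_\phi\|+\hat r}.
\]
Finally, we reject if
$\hat Q=\langle\hat e^{(3)}_{\hat\phi},\hat e^{(4)}_{\hat\phi}\rangle$ exceeds
$C_1\hat r^2$.

\section{Asymptotic Analysis}

Our first result is that the test is valid, and that it detects any violation
that is large relative to its own tolerance.

\begin{prop}\label{p:test}
There are $C_0$ and $C_1$, depending only on $(s,k,L,\alpha)$, such that
$P(\mathcal E)\to1$ uniformly over $\cP$ and the following holds for large $n$,
conditionally on any first fold in $\mathcal E$. If $P\in\cP_0$, the test rejects
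with probability at most $\alpha/2$. If there is no candidate, or if
$\Delta(P)\ge C\hat r$, it rejects with probability at least $1-\alpha/2$.
\end{prop}

Power thus depends on the size of $\hat r$. Links are $1$-Lipschitz, so
$\hat r\le\eta^s+2b$ always, which is the benchmark. The next result is the key
to doing better. When $\beta>1/s$, any two plausible links are nearly linear, with
nearly the same slope, around most values of $u$. The function $u$ in the
statement need not belong to a null pair.

\begin{prop}[Regularity of Links]\label{p:reg}
Let $u\in C^s(2L)$ satisfy Assumption \ref{a:margin} with $\beta>1/s$. Let
$(u_1,\tau_1)$ and $(u_2,\tau_2)$ be null pairs with links $\phi_1$ and $\phi_2$,
and suppose that $\|u_i-u\|_\infty\le\eps$ for $i=1,2$ and
$\|\tau_1-\tau_2\|_\infty\le\eps$. Let $\omega(y)$ be the diameter of the set of
slopes of all chords of $\phi_1$ and $\phi_2$ over subintervals of
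$[y-\eps,y+\eps]$. Then for $\eps\le c$,
\[
\|\omega(u)\|^2\le C\eps^\lambda\log(1/\eps).
\]
\end{prop}

\begin{prop}\label{p:tol}
Suppose $n$ is large, $\mathcal E$ occurs and there is a candidate. If
$P\in\mathcal A_\beta$, then $\hat r\le\eta^s+Cb^{1+\lambda/2}(\log n)^{1/2}$. If
$P\in\mathcal A_\nabla$, then $\hat r\le\eta^s+Cb^2$.
\end{prop}

Theorem \ref{t:up} follows from Propositions \ref{p:test} and \ref{p:tol},
because $\eta^s=n^{-\gamma_*}$, $b^2=o(\eta^s)$, and
$b^{1+\lambda/2}\le C(\log n/n)^{\gamma_\beta}$ with $\gamma_\beta<1$.

\begin{thebibliography}{99}
\bibitem[Bamber(1979)]{Bamber} Bamber, D. 1979. State-trace analysis: A method of
testing simple theories of causation. \emph{Journal of Mathematical Psychology},
19, 137--181.
\bibitem[Chen \& Gao(2026)]{CG} Chen, X., \& Gao, W. Y. 2026. Thin sets are not
equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.
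\bibitem[Chernozhukov et al.(2013)]{CLR} Chernozhukov, V., Lee, S., \& Rosen,
A. M. 2013. Intersection bounds: Estimation and inference. \emph{Econometrica},
81, 667--737.
\bibitem[Deaner \& Kwon(2025)]{DK} Deaner, B., \& Kwon, S. 2025. Extrapolation in
regression discontinuity design using comonotonicity. arXiv:2507.00289.
\bibitem[Guerre \& Lavergne(2002)]{GL} Guerre, E., \& Lavergne, P. 2002. Optimal
minimax rates for nonparametric specification testing in regression models.
\emph{Econometric Theory}, 18, 1139--1171.
\bibitem[Heckman \& Zamar(2000)]{HZ} Heckman, N. E., \& Zamar, R. H. 2000.
Comparing the shapes of regression functions. \emph{Biometrika}, 87, 135--144.
\bibitem[Ingster \& Suslina(2003)]{IS} Ingster, Yu. I., \& Suslina, I. A. 2003.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Juditsky \& Nemirovski(2002)]{JN} Juditsky, A., \& Nemirovski, A. 2002.
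On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of
Statistics}, 30, 498--527.
\bibitem[Kolmogorov \& Tikhomirov(1961)]{KT} Kolmogorov, A. N., \& Tikhomirov,
V. M. 1961. $\eps$-entropy and $\eps$-capacity of sets in functional spaces.
\emph{American Mathematical Society Translations (2)}, 17, 277--364.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A., \& Spokoiny, V.
1999. On estimation of the $L_r$ norm of a regression function. \emph{Probability
Theory and Related Fields}, 113, 221--253.
\bibitem[Mammen et al.(2012)]{MRS} Mammen, E., Rothe, C., \& Schienle, M. 2012.
Nonparametric regression with nonparametrically generated covariates.
\emph{Annals of Statistics}, 40, 1132--1170.
\bibitem[Minty(1962)]{Minty} Minty, G. J. 1962. Monotone (nonlinear) operators in
Hilbert space. \emph{Duke Mathematical Journal}, 29, 341--346.
\bibitem[Samiahulin(2026)]{Sam} Samiahulin, A. 2026. Global testing in
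multivariate regression discontinuity designs. arXiv:2602.03819.
\bibitem[Wu et al.(2026)]{Wu} Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E.,
\& Xie, Y. 2026. On regression with estimated covariates and conditional effects
given the propensity score. arXiv:2607.27685.
\bibitem[Yatracos(1985)]{Yat} Yatracos, Y. G. 1985. Rates of convergence of
minimum distance estimators and Kolmogorov's entropy. \emph{Annals of
Statistics}, 13, 768--774.
\bibitem[Yomdin(1983)]{Yomdin} Yomdin, Y. 1983. The geometry of critical and
near-critical values of differentiable mappings. \emph{Mathematische Annalen},
264, 495--515.
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Proposition \ref{p:test}]
\textbf{Kernel estimates.} Taylor's theorem gives
$\|E\hat w-w\|_\infty\le C\eta^s$, and
$|W(z)|\le C\eta^{-k}1\{|R|\le\eta,\ |Z-z|_\infty\le\eta\}$. The same holds for
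the first-fold bandwidth. On each of the $2^d$ subcubes where $\sigma$ is
constant, $W$ is Lipschitz in $z$ with a constant polynomial in $n$. Bernstein's
inequality on a polynomially fine grid therefore gives $P(\mathcal E)\to1$
uniformly, once $C_0$ is large.

The bound on $W$ has two more consequences, for any fixed vector function $a$
with $\|a\|_\infty\le C$.
\begin{enumerate}
\item[(i)] $\int a\cdot W$ is bounded by $C/\eta$. By Cauchy--Schwarz, its second
moment is at most $C\|a\|^2/\eta$.
\item[(ii)] For an independent copy $W'$, the product
$\langle a\cdot W,a\cdot W'\rangle$ is bounded by $C\eta^{-k-1}$ and is nonzero
with probability at most $C\eta^{k+1}$. So its second moment is at most
$C\eta^{-k-1}$.
\end{enumerate}

\textbf{The size of $\cK$.} Given a null pair, let $(U,V)$ be its restriction to
a segment from a minimizer to a maximizer of its first component, parametrized by
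$[0,1]$. Then $U,V\in C^s(C)$, $V=\phi(U)$, and $U$ covers the whole range.
Suppose that for two null pairs the functions $U$, the functions $V$ and the two
outer slopes of the link each differ by at most $\eps$. Then the links differ by
at most $2\eps$ on either range, and by at most $8\eps$ on $[-3,3]$. A ball of
$C^s[0,1]$ is covered by $\exp(C\eps^{-1/s})$ uniform balls of radius $\eps$
\citep{KT}. Hence $\log|\cK|\le C/\eta$.

\textbf{The final statistic.} Condition on a first fold in $\mathcal E$. By
\eqref{eq:tol1},
\begin{equation}\label{eq:lin}
\|e_\phi-(\tau-\phi(u))\|\le\hat r\quad\text{for all }\phi\in\cK.
\end{equation}
Condition also on the second fold, and let
$\bar e=c_{\hat\phi}\cdot E\hat w^{(3)}$, so that
$\|\bar e-fe_{\hat\phi}\|\le C\eta^s$. Then $\hat Q$ has mean $\|\bar e\|^2$. By
(i), (ii) and \eqref{eq:eta}, its variance is at most
\[
C\Big(\frac{\|\bar e\|^2}{n\eta}+\frac1{n^2\eta^{k+1}}\Big)
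\le C(\eta^{2s}\|\bar e\|^2+\eta^{4s}).
\]
Since $1/L\le f\le L$, Chebyshev's inequality shows that with probability at
least $1-\alpha/4$,
\begin{equation}\label{eq:Q}
c\|e_{\hat\phi}\|^2-C\eta^{2s}\le\hat Q\le C\|e_{\hat\phi}\|^2+C\eta^{2s}.
\end{equation}

\textbf{Size.} Let $P\in\cP_0$. Some member of the dense sequence is within
$\min\{b,\eta^s/2\}$ of $(u,\tau)$, and it is a candidate. Hence some
$\phi^*\in\cK$ has $\|\tau-\phi^*(u)\|_\infty\le2\eta^s$. By \eqref{eq:lin},
$\|e_{\phi^*}\|\le3\hat r$.

Apply Bernstein's inequality with (i), and take a union bound over the at most
$e^{C/\eta}$ pairs in $\cK$. Using \eqref{eq:eta} and the bias bound, we find that
with probability at least $1-e^{-1/\eta}$,
\[
|\langle A_\psi-A_\phi,\hat e^{(2)}_\phi-fe_\phi\rangle|
\le C\eta^s(\|A_\psi-A_\phi\|+\eta^s)\quad\text{for all }\phi,\psi\in\cK.
\]
On this event $\hat G(\hat\phi)\le\hat G(\phi^*)\le C\hat r$. With
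$a=A_{\phi^*}-A_{\hat\phi}$, it follows that
$\langle a,fe_{\hat\phi}\rangle\le C\hat r(\|a\|+\hat r)$. On the other hand,
\[
e_{\hat\phi}=a+e_{\phi^*}+(B_{\phi^*}-B_{\hat\phi})(u-\hat u),
\]
so \eqref{eq:tol2} gives $\|e_{\hat\phi}-a\|\le4\hat r+\|a\|/(2L^2)$. Therefore
$\langle a,fe_{\hat\phi}\rangle\ge\|a\|^2/(2L)-4L\hat r\|a\|$. The two bounds
imply $\|a\|\le C\hat r$, and hence $\|e_{\hat\phi}\|\le C\hat r$. By
\eqref{eq:Q}, a large $C_1$ makes the rejection probability at most
$\alpha/4+e^{-1/\eta}$. No constant so far involves $\beta$ or $M$.

\textbf{Power.} If there is no candidate, the test rejects. Otherwise
\eqref{eq:lin} gives $\|e_{\hat\phi}\|\ge\Delta(P)-\hat r$, and the claim follows
from \eqref{eq:Q}.
\end{proof}

The proof of Proposition \ref{p:reg} uses the fact that a smooth plane curve
cannot turn often while it moves quickly.

\begin{lem}\label{l:curve}
Let $U,V\in C^s(C)$ on an interval of length $l$, with $|V'|\le|U'|$, and let
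$0<v\le1$. Then $\{|U'|\ge v\}$ is covered by at most $C(1+lv^{-1/(s-1)})$ closed
intervals, on each of which $U'\ne0$ and $V'/U'$ has total variation at most $C$.
\end{lem}

\begin{proof}
Cut the interval into at most $1+l/l_0$ pieces of length at most
$l_0=cv^{1/(s-1)}$. On one piece, let $P_1$ and $P_2$ be the Taylor polynomials
of degree $m-1$ of $U'$ and $V'$, with remainders $r_1$ and $r_2$. The remainders
are bounded by $Cl_0^{s-1}$, and since $s\ge2$ they are Lipschitz with constant
$Cl_0^{s-2}$. For small $c$, each $r_i/v$ therefore has supremum norm and total
variation at most $1/4$.

The set $\{|P_1|\ge v/2\}$ contains $\{|U'|\ge v\}$ and has at most $2m$
components. On each of them $|r_1/P_1|\le1/2$ and $|P_2|\le|P_1|+v/2\le2|P_1|$.
The functions $P_2/P_1$ and $v/P_1$ are rational of bounded degree and bounded by
$2$. Each has boundedly many monotone pieces, so it has total variation at most
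$C$. The same is then true of
\[
\frac{V'}{U'}=\frac{P_2/P_1+(r_2/v)(v/P_1)}{1+(r_1/v)(v/P_1)},
\]
whose denominator is at least $1/2$.
\end{proof}

We also use the Landau--Kolmogorov inequality on the cube: if $F\in C^s(C)$ and
$\|F\|_\infty\le\eps\le1$, then
\begin{equation}\label{eq:LK}
\|\nabla F\|_\infty\le C\eps^{1-1/s}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:reg}]
The distribution of $u$ has no atoms, so there are levels $y_p$ with
$\vol\{u\le y_p\}=p$. We show that, for a large constant $C_*$,
\begin{equation}\label{eq:band}
\int_{\{y_p\le u\le y_{2p}\}}\omega(u)^2\le C\eps^\lambda
\quad\text{whenever }C_*\eps^\lambda\le p\le1/4.
\end{equation}
This suffices. We sum over the $O(\log(1/\eps))$ dyadic values of $p$, use
$\omega\le2$ on the remaining tail of volume at most $2C_*\eps^\lambda$, and treat
the levels above the median by changing signs.

Fix $p$. Let $\mathcal Y$ be the set of $y\in\eps\mathbb Z$ for which
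$[y,y+\eps)$ meets $[y_p,y_{2p}]$. Let $\omega_i(y)$ be the diameter of the set of
chord slopes of $\phi_i$ within $[y-2\eps,y+2\eps]$. Since $\bar d\ge s$, we have
$\lambda\le\beta$, and so $p\ge C_*\eps^\beta$. For large $C_*$ the margin
condition gives $y_p-y_{p/2}\ge4\eps$ and $y_{3p}-y_{2p}\ge4\eps$.

\textbf{Step 1: a short random segment crosses each level quickly.} Draw
$\zeta_0$ uniformly from $\{u\le y_{p/2}\}$ and, independently, $\zeta_1$
uniformly from the cube. Put
\[
\zeta(t)=(1-t)\zeta_0+t\zeta_1,\qquad0\le t\le l:=(4p)^{1/d}.
\]
Given $\zeta_0$, the endpoint $\zeta(l)$ is uniform on a set of volume $4p$. So
$u(\zeta(l))>y_{3p}$ with probability at least $1/4$. For each $t$, the density
of $\zeta(t)$ is at most $\min\{2(1-t)^{-d}/p,\ t^{-d}\}\le2^{d+1}/p$. The
expected time for which $|u(\zeta(t))-y|\le3\eps$ is therefore at most
$Cp^{1/d-1}\eps^\beta$. Set
\[
v=c\,p^{1-1/d}\eps^{1-\beta}.
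\]
Call the segment \emph{good for $y$} if $u(\zeta(l))>y_{3p}$ and this time is
less than $\eps/v$. For small $c$, Markov's inequality shows that the segment is
good for any given $y\in\mathcal Y$ with probability at least $1/8$.

\textbf{Step 2: each link is nearly linear.} Fix $i$ and a segment. Apply Lemma
\ref{l:curve} to $U_i=u_i\circ\zeta$ and $V_i=\tau_i\circ\zeta=\phi_i(U_i)$. It
gives at most $N=C(1+lv^{-1/(s-1)})$ intervals $J$.

Suppose the segment is good for $y$. Then there is a time interval $I_y$ on which
$U_i$ passes from $y-2\eps$ to $y+2\eps$ while staying between these values. On
it $|u(\zeta(t))-y|\le3\eps$, so $|I_y|<\eps/v$. Hence $U_i'>v$ somewhere in
$I_y$, and $I_y$ meets one of the intervals $J$. There are two cases.
\begin{itemize}
\item $I_y$ contains an endpoint of $J$. Each endpoint accounts for at most five
values of $y$, and $\omega_i(y)\le2$.
\item $I_y\subset J$. On $U_i(J)$ we have $\phi_i'=(V_i'/U_i')\circ U_i^{-1}$,
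which has total variation at most $C$. Now $\omega_i(y)$ is at most the variation
of $\phi_i'$ on $[y-2\eps,y+2\eps]\subset U_i(J)$. These windows overlap
boundedly, so such $y$ contribute at most $C$ in total for each $J$.
\end{itemize}
The sum of $\omega_i(y)$ over those $y$ for which the segment is good is thus at
most $CN$. Taking expectations gives $\sum_{y\in\mathcal Y}\omega_i(y)\le CN$.

Next, $p^{1/d}v^{-1/(s-1)}$ is a constant times
$\eps^{(\beta-1)/(s-1)}p^{(s/d-1)/(s-1)}$. We have
$s/d-1\ge s/\bar d-1$, $s/\bar d-1\le0$ and $\eps^\lambda\le p\le1$. Also
$s\beta-1=\lambda s(1-1/\bar d)$. Therefore
\begin{equation}\label{eq:N}
\eps^\beta N\le C\eps^\beta+
C\eps^{\{s\beta-1+\lambda(s/\bar d-1)\}/(s-1)}\le C\eps^\lambda.
\end{equation}

\textbf{Step 3: the two links have nearly the same slope.} Since
$\bar d\ge\max\{d,2\}$,
\begin{equation}\label{eq:v}
\frac{\eps^{1-1/s}}{v}\le C\Big(\frac{\eps^\lambda}{p}\Big)^{1-1/\bar d}
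\le C\Big(\frac{\eps^\lambda}{p}\Big)^{1/2}.
\end{equation}
For $y\in\mathcal Y$, take any segment that is good for $y$. At some interior
time, $|u\circ\zeta-y|\le\eps$ and $(u\circ\zeta)'>2v$. For large $C_*$,
\eqref{eq:LK} and \eqref{eq:v} give $U_i'>v$ at that time, for both $i$. So
$\phi_i$ has derivative $V_i'/U_i'$ at a point of $[y-2\eps,y+2\eps]$. By
\eqref{eq:LK} again,
\[
\Big|\frac{V_1'}{U_1'}-\frac{V_2'}{U_2'}\Big|
\le\frac{|V_1'-V_2'|+|U_1'-U_2'|}{U_1'}\le\frac{C\eps^{1-1/s}}{v}.
\]
It follows that $\omega\le\omega_1(y)+\omega_2(y)+C(\eps^\lambda/p)^{1/2}$ on
$[y,y+\eps)$.

Each set $\{y\le u<y+\eps\}$ has volume at most $M\eps^\beta$, the whole band has
volume $p$, and $\omega_i^2\le2\omega_i$. The integral in \eqref{eq:band} is
therefore at most $C\eps^\beta N+C\eps^\lambda$, and \eqref{eq:N} completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tol}]
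On $\mathcal E$, every candidate is within $3b$ of $(u,\tau)$. Let
$P\in\mathcal A_\beta$. If $\beta\le1/s$, use $\hat r\le\eta^s+2b$. If
$\beta>1/s$, apply Proposition \ref{p:reg} to $\phi,\psi\in\cK$ with $\eps=6b$.
Since $[\hat u-b,\hat u+b]\subset[u-\eps,u+\eps]$, the left sides of
\eqref{eq:tol1} and \eqref{eq:tol2} are at most $b\|\omega(u)\|$. This proves the
first claim.

Now let $P\in\mathcal A_\nabla$. By \eqref{eq:LK}, every candidate
$(\tilde u,\tilde\tau)$ has $|\nabla\tilde u|\ge1/(2M)$ for large $n$. Every
interior value of its range is attained at an interior point of the cube.
Restrict the pair to the line through that point in the direction of the
gradient. Locally $\phi'=(V'/U')\circ U^{-1}$, so $\phi'$ is locally Lipschitz with
a uniform constant $C$. By our choice of continuation, $\phi'$ is then
$C$-Lipschitz on $\mathbb R$. The left side of \eqref{eq:tol1} is thus at most
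$Cb^2$.

For \eqref{eq:tol2}, put $F=\phi-\psi$ and $x=b\|F'(u)\|$. The function $F(u)$ is
bounded in the Sobolev space $H^2$. The interpolation inequality
$\|\nabla g\|^2\le C\|g\|\,\|g\|_{H^2}$ and Assumption \ref{a:grad} give
\[
x^2\le Cb^2\|F(u)\|\le Cb^2\big(\|F(\hat u)\|+x+b^2\big).
\]
Hence $x\le Cb^2+\|F(\hat u)\|/(2L^2)$. Since $F(\hat u)=A_\phi-A_\psi$ and
$b\|B_\phi-B_\psi\|\le x+Cb^2$, the second claim follows.
\end{proof}

\section{Proofs of the Lower Bounds}

In this section $X$ is uniform and $Y\in\{-1,1\}$, so a distribution is determined
by its regression function. We fix a smooth $\chi:\mathbb R\to[0,1]$ supported in
$(-1,1)$ with $\chi(0)=1$. The following lemma is a version of the moment matching
argument of \citet{LNS} and \citet{JN}.

\begin{lem}\label{l:mm}
Let $E[Y|X]=\mu(X)+\sum_{j=1}^N\xi_j\varphi_j(X)$, where $N\to\infty$, $N\le n$,
$|\mu|\le1/2$, and the $\varphi_j$ have disjoint supports with
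$|\varphi_j|\le1/2$ and $nE\varphi_j(X)^2\le3/4$. Fix $\kappa\in(0,1]$, and put
$J=\lceil\log n\rceil$ and $\delta=\kappa/(2J^2)$. Consider testing
$\xi\in[-\kappa,0]^N$ against the set of $\xi\in[-\kappa,\kappa]^N$ with at least
$N/4$ entries equal to $\delta$. For every test, the two maximal error
probabilities sum to at least $1-o(1)$.
\end{lem}

\begin{proof}
Let $x_i=\cos(i\pi/J)$ for $0\le i\le J$, and let $x_*=1+J^{-2}$. Lagrange
interpolation gives weights $l_i$ with $g(x_*)=\sum_il_ig(x_i)$ for all
polynomials $g$ of degree at most $J$. The sign of $l_i$ is $(-1)^i$. Taking $g$ to
be the Chebyshev polynomial gives $\sum|l_i|\le\cosh\sqrt2<3$, and taking $g=1$
gives $\sum l_i=1$.

Let one measure put mass $(l_i)_+$ at each $x_i$. Let another put mass $(l_i)_-$
at each $x_i$ and mass $1$ at $x_*$. They have the same moments of order
$0,\dots,J$, and total mass below $2$. Normalize them and apply
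$x\mapsto\kappa(x-1)/2$. This gives a law $\pi_0$ on $[-\kappa,0]$ and a law
$\pi_1$ on $[-\kappa,0]\cup\{\delta\}$ with the same first $J$ moments and
$\pi_1\{\delta\}\ge1/2$. Draw the $\xi_j$ independently from $\pi_0$ or from
$\pi_1$. In the second case $\xi$ lies in the alternative with probability
tending to one.

Take expectations under $\xi=0$, and let
$a_{ij}=Y_i\varphi_j(X_i)/(1+Y_i\mu(X_i))$. These variables have mean zero given
the covariates, and $Ea_{ij}^2\le1/n$. For $\nu=0,1$, the mixture under $\pi_\nu$
has likelihood ratio $\prod_j\mathcal L_j^\nu$, where
$\mathcal L_j^\nu=\int\prod_i(1+\xi a_{ij})\,d\pi_\nu(\xi)$. Given the covariates,
the factors for different $j$ are independent, nonnegative and have mean one. The
$L^1$ distance between the mixtures is therefore at most
$\sum_jE|\mathcal L_j^1-\mathcal L_j^0|$.

Expand the product over $i$. The terms of degree at most $J$ in $\xi$ cancel, and
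the others are orthogonal. Hence
\[
E(\mathcal L_j^1-\mathcal L_j^0)^2\le4\sum_{p>J}\binom npn^{-p}\le4/J!.
\]
The $L^1$ distance is at most $2n/\sqrt{J!}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
The classes $\mathcal A_\beta$ shrink as $\beta$ grows. For parts a and b it is
therefore enough to work in $\mathcal A_1\cap\mathcal A_\nabla$.

\textbf{Part a.} Let $h=n^{-1/(2s+2)}$ and $G(t)=t-\sin t$. Let $\varphi$ be
smooth, supported in $(-1,1)$, and equal to $-t$ near zero. Put $g_1=z/4$ and
\[
g_0=c_1h^s\Big\{G(z/h)+\sum_j\xi_j\varphi(z/h-2\pi j)\chi(r/h)\Big\},
\]
where the sum runs over the $N\asymp1/h$ bumps whose support in $z$ lies in
$[0,1]$. For a small constant $c_1$ and large $n$, Assumption \ref{a:smooth} and
the conditions of Lemma \ref{l:mm} hold, and $u'\ge1/8$.

If $\kappa$ is small and $\xi\in[-\kappa,0]^N$, then $g_0(0,\cdot)$ is strictly
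increasing and the null holds. If $\xi_j=\delta$, then $g_0(0,\cdot)$ has slope at
most $-c_1h^{s-1}\delta/2$ on an interval of length $2h\sqrt\delta$. For any
$1$-Lipschitz $\phi$, the function $u-\phi(u)$ is nondecreasing in $z$. So
$\tau-\phi(u)=u-\phi(u)-2g_0$ has slope at least $c_1h^{s-1}\delta$ on this
interval, and its square integrates to at least $ch^{2s+1}\delta^{7/2}$ there.
Under the alternative of Lemma \ref{l:mm} we obtain $\Delta\ge ch^s\delta^{7/4}$,
which proves the claim.

\textbf{Part b.} Let $h=n^{-2/(4s+k+1)}$. Let $\varphi\ne0$ be smooth and
supported in $(0,1)^d$, with integral zero in its second argument. Put
$g_1=(u+\tau)/2$ and $g_0=(u-\tau)/2$ with $u=z_1/2$. Under the null $\tau=0$.
Under the alternative,
\[
\tau=c_1h^s\sum_j\xi_j\varphi(z/h-j)\chi(r/h),
\]
with independent random signs $\xi_j$, where $j$ indexes the lattice cubes of side
$h$ in $[0,1]^d$. On the frontier $\tau$ is orthogonal to every function of $z_1$,
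so $\Delta=\|\tau\|\ge cc_1h^s$.

The likelihood ratio of the mixture has second moment
$E(1+\sum_j\xi_j\xi_j'a_j)^n$, where $\xi'$ is an independent copy of $\xi$ and
$0\le a_j\le Cc_1^2h^{2s+k}$. This is at most
\[
\prod_j\cosh(na_j)\le\exp(Cc_1^4n^2h^{4s+2k-d})=\exp(Cc_1^4).
\]
For small $c_1$ the total variation distance is below $1-2\alpha$.

\textbf{Part c.} By parts a and b we may assume $\gamma_\beta<\gamma_*$, which
forces $d\ge2$. If $\beta<1/s$ we replace it by $1/s$, which shrinks the class and
leaves $\gamma_\beta$ unchanged. If $\beta=1$ and $d\le s$, then
$\gamma_\beta=3s/(4s+2k)>\gamma_*$. In every remaining case we thus have
\[
d\ge2,\qquad1\le s\beta<d.
\]
In particular, $d\ge3$ if $\beta=1$. Put
\[
h=n^{-1/(2s+k)},\quad\Lambda=(\log n)^2,\quad
\ell=(h^{s\beta-1}\Lambda^{-2})^{1/(d-1)},\quad S(z)=z_1+\dots+z_d.
\]
Then $\ell\to0$ and $\ell/h\to\infty$. The terraces will lie in the corner
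$\{S\le\ell\}$.

\textbf{Step 1: the landscape.} Let $\theta\ge0$ be smooth and supported in
$[0,1]$, with integral one. Define $\Gamma$ on $[0,d]$ by $\Gamma(0)=0$ and
\[
\Gamma'(t)=h^{s-1}+\frac1\Lambda\sum_{a}a^{s-1}\sum_{i\ge1}\theta(t/a-i\Lambda)
+(t-\ell)_+^{d/\beta-1},
\]
where $a$ runs over those of $h,2h,4h,\dots$ that are at most one. There are
$O(\log n)$ such scales and $d/\beta>s$, so $\Gamma\in C^s(C)$.

We claim that for every interval $I$,
\begin{equation}\label{eq:base}
\vol\{\Gamma(S)\in I\}\le C|I|^\beta.
\end{equation}
The density of $S$ at $t$ is at most $t^{d-1}$. Let $[t_1,t_2]$ be the part of
$\Gamma^{-1}(I)$ above $2\ell$. There $\Gamma'\ge ct^{d/\beta-1}$, so this part
contributes at most
\[
t_2^d-t_1^d\le(t_2^{d/\beta}-t_1^{d/\beta})^\beta\le C|I|^\beta.
\]
Let $l$ be the length of the part below $2\ell$. It contributes at most
$C\ell^{d-1}l=Ch^{s\beta-1}\Lambda^{-2}l$. If $|I|\le h^s$, then
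$l\le h^{1-s}|I|$, and the contribution is at most $C|I|^\beta$.

Suppose instead that $|I|>h^s$. An interval of length $l\ge2\Lambda h$ contains a
complete bump of some scale $a\in(l/(4\Lambda),l/(2\Lambda)]$, across which
$\Gamma$ rises by at least $a^s/\Lambda$. Hence
\[
l\le\max\{2\Lambda h,\ 4\Lambda(\Lambda|I|)^{1/s}\}\le4\Lambda^2|I|^{1/s}.
\]
The contribution is at most $Ch^{s\beta-1}|I|^{1/s}\le C|I|^\beta$. This proves
\eqref{eq:base}.

\textbf{Step 2: a single hill.} Fix a smooth $H:\mathbb R^d\to\mathbb R$ such that
$H-S$ has compact support in $(0,1)^d$, $H\ge0$ on $[0,1]^d$, all critical points
of $H$ are nondegenerate, and $T:=\max_{[0,1]^d}H>d$. To obtain one, add a large
nonnegative bump to $S$ and perturb slightly, using the density of Morse
functions. Let $x_*$ be a maximizer on the unit cube, which is necessarily
interior.

Take a closed ball around $x_*$ inside $(0,1)^d$ on which $H\ge1$ and which
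contains no other critical point. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth,
supported in this ball, and equal to one near $x_*$. For a small $\kappa$ and all
$|\xi|\le\kappa$, the function $H+\xi\varphi$ differs from $H$ by a constant near
each critical point of $H$, and its gradient is bounded away from zero elsewhere.
By the Morse lemma it is a constant plus a nondegenerate quadratic form, in
suitable coordinates, near each critical point. On a ball, such a form has a
bounded density if $d\ge3$, and at worst a logarithmic singularity if $d=2$, in
which case $\beta<1$. Thus, uniformly in $|\xi|\le\kappa$,
\begin{equation}\label{eq:hill}
\vol\{x\in[0,1]^d:(H+\xi\varphi)(x)\in I\}\le C|I|^\beta.
\end{equation}

\textbf{Step 3: the family.} Call an integer $i\ge0$ a \emph{terrace} if the
interval $[2Tih,2T(i+1)h]$ lies in $[0,\ell]$ and $\Gamma'=h^{s-1}$ on it. At most
$\ell/(\Lambda a)$ bumps of scale $a$ meet $[0,\ell]$, and each meets at most
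$Ca/h$ of these intervals. So all but a fraction $O(\log n/\Lambda)=o(1)$ of the
intervals in $[0,\ell]$ are terraces.

Let $j$ range over the vectors of $d$ nonnegative integers whose sum $|j|$ is a
terrace. There are $N\asymp(\ell/h)^d$ of them. Write $x_j=z/h-2Tj$ for the local
coordinate. Let $\Psi(t)=c_0\{(t-T)(2T-t)\}_+^s$, with $c_0$ chosen so that
$|\Psi'|\le1/2$. On the whole support define
\begin{align*}
u&=c_1\Gamma(S(z))+c_1h^s\sum_j\big\{(H-S)(x_j)+\xi_j\varphi(x_j)\chi(r/h)\big\},\\
\tau&=c_1h^s\sum_{\text{terraces }i}\Psi(S(z)/h-2Ti),
\end{align*}
and put $g_1=(u+\tau)/2$ and $g_0=(u-\tau)/2$. For a small constant $c_1$,
Assumption \ref{a:smooth} holds for all $\xi\in[-\kappa,\kappa]^N$. So do the
conditions of Lemma \ref{l:mm}, because $nh^{2s+k}=1$.

The simplices $\Sigma_j=\{z:x_j\ge0,\ S(x_j)\le2T\}$ have disjoint interiors, and
each contains its hill $\{x_j\in[0,1]^d\}$. On $\Sigma_j$,
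\begin{equation}\label{eq:local}
\begin{split}
u&=c_1\Gamma(2T|j|h)+c_1h^s\{H(x_j)+\xi_j\varphi(x_j)\chi(r/h)\},\\
\tau&=c_1h^s\Psi(S(x_j)).
\end{split}
\end{equation}
In particular $\tau=0$ on every hill, since $S(x_j)\le d<T$ there.

\textbf{Step 4: the margin condition.} The hills change $u$ by at most $Ch^s$.
For $|I|\ge h^s$, Assumption \ref{a:margin} therefore follows from
\eqref{eq:base}. For $|I|<h^s$, \eqref{eq:base} bounds the contribution from
outside the hills. It also shows that at most $Ch^{s\beta-d}$ hills take a value
in $I$. By \eqref{eq:hill}, each contributes at most $Ch^d(|I|/h^s)^\beta$. The
total is at most $C|I|^\beta$, so the whole family lies in $\mathcal A_\beta$ for
large $M$.

\textbf{Step 5: the null.} Define
\[
\phi(y)=c_1h^s\sum_{\text{terraces }i}
\Psi\Big(\frac{y/c_1-\Gamma(2Tih)}{h^s}\Big),
\]
which is $1/2$-Lipschitz. Off the hills, $\tau=\phi(u)$ by construction. If
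$\xi_j\in[-\kappa,0]$, then $0\le H+\xi_j\varphi\chi\le T$ on hill $j$, so
$\phi(u)=0=\tau$ there as well. Every $\xi\in[-\kappa,0]^N$ thus gives a
distribution in $\cP_0$. For arbitrary $\xi$, every point has a neighborhood on
which either $\tau=0$ or $\tau=\phi(u)$, so local comonotonicity always holds.

\textbf{Step 6: the alternative.} Suppose $\xi_j=\delta$, and consider
\eqref{eq:local} at $r=0$. Each level $t\in[T+\delta/4,T+\delta/2]$ of
$H+\delta\varphi$ is attained in two disjoint parts of $\Sigma_j$.
\begin{itemize}
\item Near the summit, $H+\delta\varphi=T+\delta-|\zeta|^2$ in Morse coordinates
$\zeta$. Under Lebesgue measure in $x_j$, the level has density at least
$c\delta^{d/2-1}$. Here $\tau=0$.
\item Outside the hill, $H+\delta\varphi=S(x_j)$. The level has density
$t^{d-1}/(d-1)!\ge c$. Here $\tau=c_1h^s\Psi(t)\ge ch^s\delta^s$.
\end{itemize}
Any function $\tilde\phi(u)$ takes the same value on both parts at level $t$. So
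it misses $\tau$ by at least $ch^s\delta^s$ on one of them. Integrating over $t$
gives
\[
\int_{\Sigma_j}(\tau-\tilde\phi(u))^2\ge ch^{2s+d}\delta^{2s+d/2}.
\]
Under the alternative of Lemma \ref{l:mm} this holds for at least
$N/4\ge c(\ell/h)^d$ indices $j$. Therefore
\[
\Delta\ge ch^s\ell^{d/2}\delta^{s+d/4}
\ge h^{\,s+\frac{(s\beta-1)d}{2(d-1)}}(\log n)^{-C}.
\]
In the cases under consideration, either $\bar d=d$ or $s\beta=1$. The right side
is thus $n^{-\gamma_\beta}(\log n)^{-C}$, and Lemma \ref{l:mm} completes the
proof.
\end{proof}

\end{document}
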